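\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\textbf{A Short Proof of Corrected Error Bounds for\\ Partially Observed Dynamic Tensor Response Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tensor responses recorded over time are seldom complete. Zhou, Sun, Zhang and Li regress such responses on covariates by alternating least squares with truncation and fusion, and bound the error of every iterate. We show that their two theorems are false as printed, and give one short proof of corrected versions of both. The corrected bounds keep the original contraction coefficients and statistical rate, require $\log d$ rather than $\log^4d$ in the observation probability, and use no sample splitting. Three corrections are forced by counterexamples. We also impose a few technical restrictions that we have not shown to be necessary. The proof rests on one entrywise inequality for a least squares update.
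\end{abstract}

\section{Introduction}

A series of brain scans, or a daily table of clicks by user and publisher, is a tensor with a time mode. Patients miss visits and users see few advertisements, so much of this tensor may be absent. Zhou, Sun, Zhang and Li \cite{Z} relate such data to covariates through a low-rank coefficient tensor with sparse, piecewise constant factors. Their main result, Theorems 1 and 2 of \cite{Z}, says that an alternating algorithm approaches the truth geometrically until it reaches the statistical error.

Three lines of earlier work bear on this result. The first analyzes alternating minimization for tensor completion. The closest paper is by Jain and Oh \cite{JO}, from whom we take the plan of controlling the Euclidean and entrywise errors together. They use fresh samples at each iteration, as do Liu and Moitra \cite{LM}. The second line reuses the sample. Cai et al.\ \cite{CLPC} do so for gradient descent by means of leave-one-out sequences. In matrix completion one can instead linearize at the truth and bound the remainder uniformly \cite{KMO,SL}, and the linear part yields to the matrix Bernstein inequality \cite{R}. We follow this second route. The third line concerns sparsity. Our treatment of truncation is the usual hard thresholding argument (compare \cite{YZ,JTK}), and our noise bound uses the covering argument of \cite{TS}, as \cite{Z} does.

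This article does not prove the printed theorems, because they are false. The algorithm does not recover the scale of a component. The gap condition does not stop fusion from merging distinct groups. Finally, when observations are scarce, an accurate start that depends on the data can fail. We give counterexamples for all three defects and repair them.

Beyond these repairs, our result falls short of the printed one in three ways, and we do not know whether these restrictions are needed. The start must obey an entrywise bound, as in \cite{JO}, and must be sparse if it depends on the data. The rank must be bounded or of order at most $(\sqrt s/\mu)^{1/3}$. For rank above one in the sparsest sampling regime, we need twice the truncation level and a smaller numerical constant in the initial radius.

The proof is short because each coordinate of an update depends on a single slice of the data. If the current errors are small on every slice, the Cauchy--Schwarz inequality disposes of all nonlinear terms. They stay small on every slice because each lies below a nonrandom vector plus a short remainder. All ranks are treated at once, without auxiliary runs of the algorithm or spectral bounds for a randomly sampled tensor. We quote only Bernstein's inequalities and the Hardy--Littlewood maximal inequality. The proofs in \cite{Z} are in a supplement that we have not seen, and we use none of its lemmas.

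We write $[d]=\{1,\dots,d\}$, $\circ$ for the outer product, $\mathbf e_a$ for a coordinate vector, and $1_S$ for the indicator of $S$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Absolute values, squares, minima and inequalities of vectors are entrywise.

Sections \ref{sec:model} and \ref{sec:est} recall the model and the algorithm. Section \ref{sec:theory} states the theorems and Section \ref{sec:ex} gives the counterexamples. The proof of the theorems follows in the Supplementary Materials.

\section{Model}\label{sec:model}

As in the theorems of \cite{Z}, the responses have order three. For fixed predictors $x_i\in\RR^q$, let
\[
\cY_i=\sum_{k\in[r]}w_k^*\,(x_i^\top\beta^*_{k,4})\,\beta^*_{k,1}\circ\beta^*_{k,2}\circ\beta^*_{k,3}+\cE_i\in\RR^{d_1\times d_2\times d_3},\qquad i\in[n].
\]
The weights are positive, with extremes $w^*_{\min}$ and $w^*_{\max}$, and the factors are unit vectors. For $j\in[3]$, the factor $\beta^*_{k,j}$ has at most $s_j\le d_j$ nonzero entries and at most $f_j-1$ jumps, a jump being a nonzero difference of consecutive entries. Put $s=\max_js_j$ and $d=\max_jd_j\ge2$. Let $\Delta^*$ be the smallest absolute jump, with $\Delta^*=\infty$ if there is none.

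Let $\delta_{il}$ indicate that entry $l=(a,b,c)$ of $\cY_i$ is observed. The loss is
\[
L=\sum_{i,l}\delta_{il}\Big\{\cY_{il}-\sum_kw_k(x_i^\top\beta_{k,4})\,\beta_{k,1,a}\beta_{k,2,b}\beta_{k,3,c}\Big\}^2 .
\]

\section{Estimation}\label{sec:est}

In mode $j$, the operator \texttt{Truncatefuse} cuts a vector at its $\tau_{f_j}-1$ largest absolute consecutive differences and averages it over each resulting interval. It then keeps the $\tau_{s_j}\le d_j$ entries of largest magnitude and sets the others to zero. Ties are broken arbitrarily.

The algorithm starts from positive weights and unit factors. One iteration runs the following steps for $k=1,\dots,r$, always using the latest values of the other parameters. Steps 1 and 2 are carried out together for $j=1,2,3$ in turn.
\begin{enumerate}
\item Minimize $L$ over $\beta_{k,j}\in\RR^{d_j}$, and normalize.
\item Apply \texttt{Truncatefuse} to the result, and normalize.
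\item Minimize $L$ over $w_k$.
\item Minimize $L$ over $\beta_{k,4}\in\RR^q$.
\item Replace $w_k$ and $\beta_{k,4}$ by the length and direction of $w_k\beta_{k,4}$.
\end{enumerate}
Steps 1--4 form Algorithm 1 of \cite{Z}. We treat Steps 3 and 4 as a single minimization over the vector $w_k\beta_{k,4}$, which is their joint effect. Step 5 is our first correction, and Example \ref{ex:scale} shows why it is needed. It affects only how the estimate is reported: the fitted tensor is unchanged at every iteration.

\section{Theory}\label{sec:theory}

The error after $t$ iterations is
\[
\Err_t=\max_k\max\Big\{|\widehat w_k^{(t)}-w_k^*|/w_k^*,\ \max_{j\in[4]}\|\widehat\beta^{(t)}_{k,j}-\beta^*_{k,j}\|\Big\},\qquad\epsilon=\Err_0 .
\]
For a random start, $\epsilon$ denotes a nonrandom upper bound on $\Err_0$.

\begin{assumption}\label{a:model}
(i) We have $\|x_i\|\le c_1$ and $n^{-1}\sum_i\|x_i\|^2\le c_2$, and the extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ of $\Sigma=n^{-1}\sum_ix_ix_i^\top$ lie in $(1/c_0,c_0)$.
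(ii) We have $w^*_{\max}\le c_3w^*_{\min}$, $s_j\le\tau_{s_j}\le c_3s_j$ and $\tau_{f_j}\ge f_j$.
(iii) For $j\in[3]$, $\|\beta^*_{k,j}\|_\infty\le\mu/\sqrt s$.
(iv) The noise entries are i.i.d., with $\mathbb E\exp(t\cE_{il})\le\exp(t^2\sigma^2/2)$ for all real $t$.
(v) The $\delta_{il}$ are i.i.d.\ Bernoulli$(p)$ and independent of the noise.
\end{assumption}

These conditions come from \cite{Z}. We abbreviate
\[
\nu=\min\Big\{\frac{\mu}{\sqrt s},1\Big\},\qquad
\chi=\frac{w^*_{\max}}{w^*_{\min}}\sqrt{\frac{\lambda_{\max}}{\lambda_{\min}}},\qquad
\eta=\frac{\sigma}{w^*_{\min}}\sqrt{\frac{s\log d}{np}} .
\]
Below, $c_4$ and $C_1$ are sufficiently large constants depending only on $c_0,\dots,c_3$.

\begin{assumption}\label{a:size}
$np\ge c_4\log d\cdot\max\{r\nu^3,\ (\sigma s/w^*_{\min})^2,\ \sigma s/w^*_{\min}\}$.
\end{assumption}

This follows from Assumptions 2 and 5, or 6 and 10, of \cite{Z} with large constants. There the first term carries $\log^4d$. The last carries an extra factor $\log\sqrt{s^3/p}$, which exceeds one if $s\ge2$. If $s=1$, then $\nu=1$ and the last term is redundant.

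\begin{assumption}\label{a:gap}
$\Delta^*>C_1\eta+\min\{2\epsilon,\nu/2\}$.
\end{assumption}

The last term is our second correction. Examples \ref{ex:gap1} and \ref{ex:gap2} show that it cannot be dropped. Modes with $\tau_{f_j}=d_j$ are not fused and may be ignored in $\Delta^*$.

\begin{assumption}\label{a:start}
For $j\in[3]$, $\|\widehat\beta^{(0)}_{k,j}-\beta^*_{k,j}\|_\infty\le\nu$. In addition, one of the following holds.
\begin{itemize}
\item[(a)] These initial factors are $\tau_{s_j}$-sparse, and $np\ge c_4r^4\epsilon^2\nu^2\log d$. The start may depend on the data in any way.
\item[(b)] The start is independent of the data. If $r>1$, then also $\tau_{s_j}\ge\min\{2s_j,d_j\}$ and $\epsilon\le1/(500\chi^2r)$.
\end{itemize}
\end{assumption}

This assumption contains the third correction. We discuss it in Section \ref{sec:init}.

\subsection{Theory with $r=1$}

\begin{theorem}\label{t:1}
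Let $r=1$, let Assumptions \ref{a:model}--\ref{a:start} hold, and let $\epsilon<\lambda_{\min}^3/(24\sqrt{10}\,c_2\lambda_{\max}^2)$. With probability at least $1-d^{-10}$, for all $t\ge0$,
\[
\Err_t\le\kappa^t\epsilon+\frac{C_1\eta}{1-\kappa},\qquad
\kappa=\frac{6\sqrt{10}\,c_2\lambda_{\max}^2}{\lambda_{\min}^3}\,\epsilon+\frac12<1 .
\]
\end{theorem}

The radius, the coefficient $\kappa$ and the rate $\eta$ are those of Theorem 1 in \cite{Z}.

\subsection{Theory with $r>1$}

Let $\xi=\max_{j\in[3],\,k\ne\ell}|\ip{\beta^*_{k,j}}{\beta^*_{\ell,j}}|$, with $\xi=0$ if $r=1$, and put
\[
K_1=\frac{6\sqrt{10}\,c_2\lambda_{\max}^2w^{*2}_{\max}r}{\lambda_{\min}^3w^{*2}_{\min}},\qquad
K_2=\frac{c_1^2c_2\lambda_{\max}w^{*3}_{\max}r^2}{\lambda_{\min}^3w^{*3}_{\min}} .
\]

\begin{theorem}\label{t:2}
Let Assumptions \ref{a:model}--\ref{a:start} hold, and let $r^3\nu\le c_3$. Suppose that $\max\{K_1,K_2\}\epsilon<1/4$ and $K_2\xi\le1/4$. With probability at least $1-d^{-10}$, for all $t\ge0$,
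\[
\Err_t\le\tilde\kappa^t\epsilon+\frac{C_1\eta}{1-\tilde\kappa},\qquad
\tilde\kappa=K_1\epsilon+K_2(\epsilon+\xi)+\frac14<1 .
\]
\end{theorem}

The conditions involving $K_1$ and $K_2$ are Assumptions 8 and 9 of \cite{Z}, and $\tilde\kappa$ is the coefficient in its Theorem 2. The restriction $r^3\nu\le c_3$ is ours. Since $\nu\le1$, it admits every fixed rank.

\subsection{Initialization}\label{sec:init}

Suppose that the rank is fixed and $np\ge c_4r\log d$. We may then take $\mu=\sqrt s$, and Assumption \ref{a:start}(a) asks only for a sparse start, which the initialization algorithms of \cite{Z} return. In this regime the only other changes to the printed theorems are Step 5 and the gap term.

When $np$ is as small as $r\nu^3\log d$, case (b) still allows an initial error of constant size. This is impossible for arbitrary data-dependent starts. Example \ref{ex:start} shows that, for rank one, the lower bound on $np$ in case (a) is sharp up to the logarithm.

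\section{Counterexamples}\label{sec:ex}

In every example the noise is zero and the true and initial weights equal one. In large dimension all the assumptions printed in \cite{Z} hold, whatever the constants in their lower bounds. The printed conclusion would therefore give $\Err_t\le\kappa^t\epsilon$, or $\Err_t\le\tilde\kappa^t\epsilon$. Unless stated otherwise, $q=1$, $x_i=\pm1$, $d_j=s_j=\tau_{s_j}=\tau_{f_j}=d$, and each initial factor is exact. For even $D$, define the unit vectors
\[
\mathbf o_D=D^{-1/2}(1,\dots,1),\qquad \mathbf b_D=D^{-1/2}(1,\dots,1,-1,\dots,-1),
\]
where the sign changes in the middle.

\begin{example}[Scale]\label{ex:scale}
Let $r=p=1$, $q=2$ and $\Sigma=\mathrm{diag}(1,9)$, and let the first three factors be $\mathbf o_d$. Take $\widehat\beta^{(0)}_{1,4}=(1,1)/\sqrt2$, and let $\beta^*_{1,4}$ be its counterclockwise rotation by a small angle $\phi$. Then $\epsilon\sim\phi$ and $\kappa\to1/2$ as $\phi\to0$. Steps 1 and 2 return the true factors, and Step 3 returns $\widehat w_1=\cos\phi+0.8\sin\phi$. Without Step 5, the bound thus fails at $t=1$, even if $\widehat\beta_{1,4}$ is normalized afterwards. As printed, Step 4 returns $\beta^*_{1,4}/\widehat w_1$. This is a fixed point, so the error never decreases again.
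\end{example}

The remaining examples apply with or without Step 5.

\begin{example}[Gap, $r=1$]\label{ex:gap1}
Let $\beta^*_{1,1}=(\frac12,\frac12,\mathbf b_D/\sqrt2)$ and $f_1=\tau_{f_1}=3$. Let the other two modes have dimension two, factor $\mathbf o_2$, and no truncation or fusion. Take $\mu=\sqrt s$, $p=1/2$, $n=2\lceil\log^5D\rceil$ and $\phi=n^3/\sqrt D$. Start from $\widehat\beta^{(0)}_{1,2}\propto(1+\phi,1-\phi)$, so that $\epsilon\le\phi\to0$.

Let $n_{ab}$ count the observations whose first two indices are $a,b$, and put $X_a=(n_{a1}-n_{a2})/(n_{a1}+n_{a2})$. Step 1 returns a multiple of the vector with entries
\[
\beta^*_{1,1,a}\,\frac{1+\phi X_a}{1+\phi^2+2\phi X_a}.
\]
The $n_{ab}$ are independent Binomial$(2n,1/2)$ variables. With probability tending to one they are all positive and $X_1\ne X_2$, which forces $|X_1-X_2|\ge(4n)^{-2}$. The first consecutive difference is then at least of order $\phi/n^2=n/\sqrt D$. The second is about $1/2$, and all others are $O(D^{-1/2})$. Fusion therefore makes the last $D$ entries equal, and $\Err_1\ge1/\sqrt2$.
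\end{example}

\begin{example}[Gap, $r=2$]\label{ex:gap2}
Let $p=1$, $\xi=1/16$, $\mu=32$ and $f_j=\tau_{f_j}=2$. For $j\in[3]$, take $\beta^*_{1,j}=\sqrt{1-\xi^2}\,\mathbf o_d+\xi\mathbf b_d$ and $\beta^*_{2,j}=\mathbf b_d$. With $\phi=32/\sqrt d$, start from
\[
\widehat\beta^{(0)}_{2,1}=\sqrt{1-\phi^2}\,\mathbf b_d+\phi(\mathbf e_1-\mathbf e_2)/\sqrt2 .
\]
Before normalization, Step 1 returns $\beta^*_{1,1}+\xi^2(\mathbf b_d-\widehat\beta^{(0)}_{2,1})$. Its first difference has size $\sqrt2/(8\sqrt d)$ and its second is half as large. The only other nonzero difference is the middle one, asymptotic to $1/(8\sqrt d)$. Fusion therefore makes entries $2,\dots,d$ equal. Taking inner products with $\mathbf b_d$ gives $\Err_1\ge1/16-2/\sqrt d$, although $\epsilon\to0$. Here $\Delta^*$, $\epsilon$ and $\nu$ are all of order $d^{-1/2}$, so the new term in Assumption \ref{a:gap} cannot be multiplied by an arbitrarily small constant.
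\end{example}

\begin{example}[Data-dependent start]\label{ex:start}
Let $r=1$ and $n=2$, let the first three factors be $\mathbf o_d$, and let $d^{-3/2}\log^4d\ll p\ll1/d$. Let $J$ be the set of $b$ for which some entry $(1,b,c)$ is observed. With probability tending to one, $1\le|J|\le4pd^2$, and every $a\ne1$ has an observed entry $(a,b,c)$ with $b\notin J$. Take $\widehat\beta^{(0)}_{1,2}\propto1_{J^c}+d^{-2}1_J$. Then $\epsilon=O(\sqrt{pd})\to0$, and the entrywise error is at most $\nu=d^{-1/2}$. Up to a common scale, Step 1 returns $d^2$ in the first entry and a number in $[1,3]$ in every other entry. Its direction tends to $\mathbf e_1$, so $\Err_1\ge\sqrt2-o(1)$, while $\epsilon^2\nu^2=O(np)$.
\end{example}

\begin{thebibliography}{99}\small
\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem{CLPC} Cai, C., Li, G., Poor, H. V. and Chen, Y. (2019). Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436.
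\bibitem{GM} Grafakos, L. and Montgomery-Smith, S. (1997). Best constants for uncentred maximal functions. \emph{Bull. London Math. Soc.} \textbf{29} 60--64.
\bibitem{JO} Jain, P. and Oh, S. (2014). Provable tensor factorization with missing data. arXiv:1406.2784.
\bibitem{JTK} Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS} \textbf{27}.
\bibitem{KMO} Keshavan, R. H., Montanari, A. and Oh, S. (2010). Matrix completion from a few entries. \emph{IEEE Trans. Inform. Theory} \textbf{56} 2980--2998.
\bibitem{LM} Liu, A. and Moitra, A. (2020). Tensor completion made practical. arXiv:2006.03134.
\bibitem{R} Recht, B. (2011). A simpler approach to matrix completion. \emph{J. Mach. Learn. Res.} \textbf{12} 3413--3430.
\bibitem{SL} Sun, R. and Luo, Z.-Q. (2014). Guaranteed matrix completion via non-convex factorization. arXiv:1411.8003.
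\bibitem{TS} Tomioka, R. and Suzuki, T. (2014). Spectral norm of random tensors. arXiv:1407.1870.
\bibitem{T} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} \textbf{12} 389--434.
\bibitem{YZ} Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. \emph{J. Mach. Learn. Res.} \textbf{14} 899--925.
\bibitem{Z} Zhou, J., Sun, W. W., Zhang, J. and Li, L. (2023). Partially observed dynamic tensor response regression. \emph{J. Amer. Statist. Assoc.} \textbf{118} 424--439. All statements attributed to this paper refer to the version arXiv:2002.09735.
\end{thebibliography}

\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Preliminaries}

\paragraph{Quoted results.} In (B1) and (B2), the $X_i$ are independent and centered.
\begin{itemize}
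\item[(B1)] \cite[Theorem 1.6]{T} Let the $X_i$ be $D_1\times D_2$ matrices with $\|X_i\|\le R$. If $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have norm at most $v$, then
$\mathbb P(\|\sum X_i\|\ge t)\le(D_1+D_2)\exp\{-t^2/(2v+2Rt/3)\}$.
\item[(B2)] \cite[Theorem 2.10]{BLM} If the $X_i$ are real and $\sum\mathbb E|X_i|^j\le j!\,vR^{j-2}/2$ for all $j\ge2$, then $\mathbb P(|\sum X_i|>\sqrt{2vt}+Rt)\le2\exp(-t)$.
\item[(M)] \cite{GM} For a vector $h\ge0$, let $(Mh)_a$ be the largest average of $h$ over an interval containing $a$. Then $\|Mh\|\le(1+\sqrt2)\|h\|$. This is the maximal inequality on $L^2(\RR)$, applied to a step function.
\end{itemize}

\paragraph{Constants.} Both $c_1^2$ and $c_2$ are at least $\lambda_{\max}$. Hence the hypotheses of either theorem give $\chi^2r\epsilon<1/(24\sqrt{10})$, $r^2\epsilon\le1/4$ and $\chi r^2\xi\le1/4$. Put
\[
\eb=\epsilon+\frac{10^{-4}}{\chi^2r},\qquad\kappa_1=\chi\{2.4(r-1)\xi+13.5r\eb\},\qquad\kappa_0=2.1\kappa_1 .
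\]
Since $r-1\le r^2/4$,
\begin{equation}\label{e:num}
\chi^2r\eb\le1/75,\qquad\chi(r-1)\xi\le1/16,\qquad\kappa_1\le0.33,\qquad\kappa_0\le0.7 .
\end{equation}
Moreover $\kappa_0\le1.26\chi r^2\xi+28.35\chi r\eb\le\chi r^2\xi+18\chi r\epsilon+1/4$, which is at most $\kappa$ or $\tilde\kappa$, respectively. So it suffices to prove both theorems with the coefficient $\kappa_0$.

From now on, constants in $O(\cdot)$ depend only on $c_0,\dots,c_3$, and $o(x)$ means $O(c_4^{-1/2}x)$. Set
\[
\omega=\frac{\log d}{np},\qquad\theta=\nu^2\sqrt\omega,\qquad\zeta=\frac{1}{\sqrt{c_4}\,r^2},\qquad\rho=\frac{\zeta}{\nu\sqrt\omega}.
\]
Assumption \ref{a:size} and the bounds $s^{-1/2}\le\nu\le c_3r^{-3}$ give
\begin{equation}\label{e:ord}
\theta=O(\zeta),\qquad\zeta=o(\eb^2),\qquad\eta=o(\nu),\qquad\nu=O(\min\{\rho,\eb\}),\qquad\theta/r=o(\rho).
\end{equation}
For the last two relations, note that $\nu/\rho=\theta/\zeta$ and $\theta/(r\rho)=\nu^3\omega/(r\zeta)$.

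\paragraph{Rescaling.} Replace $x_i$ by $\Sigma^{-1/2}x_i$, divide the responses by $w^*_{\min}\sqrt{\lambda_{\min}}$, and put $\gamma_k=w_k\Sigma^{1/2}\beta_{k,4}/(w^*_{\min}\sqrt{\lambda_{\min}})$. The updates are unaffected. Now $\Sigma=I$, both $q$ and $\|x_i\|$ are $O(1)$, and $1\le\|\gamma^*_k\|\le\chi$. The new noise level $\sigma_0$ satisfies $\sigma_0\sqrt{s\omega}=O(\eta)$ and $\sigma_0s(\sqrt\omega+\omega)=o(1)$.

Write $u_k,v_k,y_k$ for the three current factors of component $k$, where $u_k$ belongs to the mode being updated, and put $V_k=v_k\circ y_k$. Every statement below is meant for every ordering of the three modes. A dot denotes an error, so that $\dot u_k=u_k-u_k^*$ and
\begin{equation}\label{e:V}
\dot V_k=V_k-V_k^*=\dot v_k\circ y_k^*+v_k^*\circ\dot y_k+\dot v_k\circ\dot y_k .
\end{equation}
Unit vectors $\beta,\beta^*$ satisfy
\begin{equation}\label{e:polar}
\|t\beta-\beta^*\|^2=(t-1)^2+t\|\beta-\beta^*\|^2 .
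\end{equation}
Hence, if the current value of $\Err$ is at most $e\le\eb$, then for all $\ell$,
\begin{equation}\label{e:gam}
\|\gamma_\ell\|\le\chi_1,\qquad\|\dot\gamma_\ell\|\le1.4\chi_1e,\qquad\text{where }\chi_1=1.02\chi .
\end{equation}

\paragraph{Slices.} Let $G_l=(np)^{-1}\sum_i\delta_{il}x_ix_i^\top$ and $\cZ_l=(np)^{-1}\sum_i\delta_{il}\cE_{il}x_i$. On $\RR^{d_2\times d_3\times q}$ define the positive semidefinite form
\[
\ip{A}{A'}_a=\sum_{b,c}A_{bc}^\top G_{abc}A'_{bc},
\]
with seminorm $\|\cdot\|_a$. Define $\|\cdot\|_b$ and $\|\cdot\|_c$ likewise in the other modes. For $\cB=\sum_ku_k\circ V_k\circ\gamma_k$,
\begin{equation}\label{e:loss}
L/(np)=\sum_a\|\cB_a-\cB^*_a\|_a^2-2\ip{\cZ}{\cB-\cB^*}+\text{constant}.
\end{equation}
Changing the order of summation gives, for any vectors,
\begin{equation}\label{e:swap}
\sum_au_a^2\,\|v\circ y\circ\gamma\|_a^2=\sum_bv_b^2\,\|u\circ y\circ\gamma\|_b^2 .
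\end{equation}

Fix a nonrandom family $\cH$ of $d^{O(1)}$ nonnegative vectors, including zero, to be chosen in Section \ref{s:proof}. Call a vector $z$ \emph{tame} if $\|z\|_\infty\le\nu$ and
\[
|z|\le h+g\quad\text{for some }h\in\cH,\ g\ge0\quad\text{with}\quad\|g\|\le2\rho,\quad\|h\|+\|g\|\le\eb .
\]
Finally, let $\tau=\max_j\tau_{s_j}$ and $\|z\|_\flat=\max_{|T|\le2\tau}\|z1_T\|$.

\subsection{Concentration}

\begin{lemma}\label{l:mask}
With probability at least $1-d^{-10}/2$, the following hold for all $k,\ell,a$ and all unit $\alpha,\gamma\in\RR^q$.
\begin{itemize}
\item[(i)] $|\ip{V_k^*\circ\alpha}{V_\ell^*\circ\gamma}_a-\ip{V_k^*}{V_\ell^*}\ip\alpha\gamma|\le\eb^2$.
\item[(ii)] If $j\in\{0,1,2\}$ of the vectors $z,z'$ are tame and the rest are true factors, then $\|z\circ z'\circ\gamma\|_a\le1.001\,\eb^{\,j}$.
\item[(iii)] For every $z$, the vector indexed by $a$ with entries
\[
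u^*_{\ell a}\big\{\ip{V_k^*\circ\alpha}{z\circ y_\ell^*\circ\gamma}_a-\ip{v_k^*}{z}\ip{y_k^*}{y_\ell^*}\ip\alpha\gamma\big\}
\]
has norm $O(\theta\|z\|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m=\lceil4\rho^2/\nu^2\rceil$, so that $m\omega\nu^4\le4\zeta^2+\theta^2=O(\zeta^2)$. Fix a real array with $|A_{bc}|\le\nu^4$, and write $\|A\|_1=\sum|A_{bc}|$. Apply (B1) to the matrices $(\delta_{iabc}-p)A_{bc}x_ix_i^\top/(np)$, with $R=O(\nu^4/(np))$ and $v=O(\nu^4\|A\|_1/(np))$. By a union bound,
\begin{equation}\label{e:bern}
\Big\|\sum_{b,c}A_{bc}(G_{abc}-I)\Big\|=O\big(\zeta\|A\|_1^{1/2}+\zeta^2\big)
\end{equation}
for all $a$ and any $d^{O(m)}$ prescribed arrays. Taking $A_{bc}=V^*_{k,bc}V^*_{\ell,bc}$ proves (i).

For (ii), take $A=\varphi\circ\varphi'$. Here each of $\varphi,\varphi'$ is the square of a true factor, or $\min(h,\nu)^2$ with $h\in\cH$, or $\nu^21_T$ with $|T|\le m$. Then \eqref{e:bern} gives, for some $C'=O(1)$,
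\[
\sum_{b,c}\varphi_b\varphi'_c\,\gamma^\top G_{abc}\gamma\le\big\{(\|\varphi\|_1\|\varphi'\|_1)^{1/2}+C'\zeta\big\}^2 .
\]
In each of $\varphi,\varphi'\ge0$ separately, the left side is linear and the right side is concave. So the inequality extends to the convex hull of the vectors $\nu^21_T$, which is $\{\varphi:0\le\varphi\le\nu^2,\ \|\varphi\|_1\le m\nu^2\}$. This set contains $\min(g,\nu)^2$ whenever $g\ge0$ and $\|g\|\le2\rho$. A tame vector satisfies $|z|\le\min(h,\nu)+\min(g,\nu)$, and $\|z\circ z'\circ\gamma\|_a$ is monotone in $|z|$ and $|z'|$. The triangle inequality now bounds it by $\eb^{\,j}+4C'\zeta$, and (ii) follows from \eqref{e:ord}.

For (iii), it suffices to bound the norm of the matrix
\[
\sum_{a,b,c}u^*_{\ell a}v^*_{kb}y^*_{kc}y^*_{\ell c}\,(\mathbf e_a\mathbf e_b^\top)\otimes(G_{abc}-I).
\]
Its independent summands, indexed by $(i,a,b,c)$, have norm $O(\nu^4/(np))$. Both variance matrices are block diagonal. Each block has norm $O(\nu^4/(np))$, because $u^{*2}_{\ell a}$, $v^{*2}_{kb}$ and $\sum_cy^{*2}_{kc}y^{*2}_{\ell c}$ are all at most $\nu^2$. Thus (B1) gives the bound $O(\theta+\theta^2)=O(\theta)$.
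\end{proof}

\begin{lemma}\label{l:noise}
With probability at least $1-d^{-10}/2$, the following holds at every stage of the algorithm. If $\dot v_k,\dot y_k$ have norm at most $e$ and entries bounded by $\nu$, and $\|\alpha\|=1$, then the vector with entries $W_a=\ip{\cZ_a}{V_k\circ\alpha}$ satisfies $\|W\|_\flat\le O(\eta)+o(\nu)e$.
\end{lemma}

\begin{proof}
We have $\mathbb E|\delta_{il}\cE_{il}|^j\le p\,j!\,O(\sigma_0)^j$. Let $D\ge1$, and consider $d^{O(D)}$ prescribed tensors $A$ with Frobenius norm at most one and $\max_l\|A_l\|\le t$. By (B2) and a union bound, they all satisfy
\begin{equation}\label{e:noise}
|\ip{\cZ}{A}|=O\big(\sigma_0\sqrt{D\omega}+\sigma_0tD\omega\big).
\end{equation}
Take $A=\mathbf e_a\circ V_k^*\circ\mathbf e_j$, $t=\nu^2$ and $D=1$. As $\theta=O(1)$, each $\ip{\cZ_a}{V_k^*\circ\alpha}$ is $O(\sigma_0\sqrt\omega)$. So $V_k^*$ contributes $O(\eta)$ to $\|W\|_\flat$.

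Since $\dot V_k=\dot v_k\circ y_k+v_k^*\circ\dot y_k$, it remains to show that $\ip{\cZ}{z\circ z'\circ z''\circ\alpha}=o(\nu)$ when all four vectors have norm at most one and $\|z''\|_\infty\le2\nu$. Each of $z,z',z''$ lies in a space spanned by at most $2\tau$ coordinate vectors and, in case (b), one initial factor, on which we condition. There are $d^{O(s)}$ choices of these spaces. For each choice, the four vectors range over unit balls of norms in dimension $O(s)$. Each ball has a $1/8$-net in its own norm with $17^{O(s)}$ points. By multilinearity, the supremum is at most twice the maximum over the nets. Now \eqref{e:noise} with $D=s$ and $t=2\nu$ gives $O(\sigma_0\sqrt{s\omega}+\sigma_0\nu s\omega)=o(\nu)$.
\end{proof}

The rest of the proof is deterministic and takes place on these two events.

\subsection{One update}

\begin{lemma}\label{l:main}
Suppose that all $\dot u_\ell,\dot v_\ell,\dot y_\ell$ are tame and have norm at most $e\le\eb$, and that \eqref{e:gam} holds. Then, for all $k,\ell,a$ and all unit $\alpha,\gamma$,
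\begin{equation}\label{e:gram}
|\ip{V_k\circ\alpha}{V_\ell\circ\gamma}_a-\ip{V_k^*}{V_\ell^*}\ip\alpha\gamma|\le4.2\eb .
\end{equation}
Suppose also that $\alpha\perp\dot\gamma_k$, and put
\[
N_a=\Big\langle V_k\circ\alpha,\ \cB_a^*-u^*_{ka}V_k\circ\gamma_k-\sum_{\ell\ne k}u_{\ell a}V_\ell\circ\gamma_\ell\Big\rangle_a .
\]
\begin{itemize}
\item[(i)] We have $\|N\|\le0.94\kappa_1e$ and $\|N\|_\infty\le0.1\nu$.
\item[(ii)] Let $|\dot u_\ell|\le h_\ell+g_\ell$ be the bounds given by tameness. Then $|N|\le0.94(h'+g')$, where $\|h'\|\le\kappa_1\eb$ and $\|g'\|\le0.07\max_\ell\|g_\ell\|+O(r\theta e)$. The vector $h'$ is a combination, with nonrandom nonnegative coefficients, of all the $|u_\ell^*|$ and of the $h_\ell$ with $\ell\ne k$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{e:V} and Lemma \ref{l:mask}(ii), $\|\dot V_\ell\circ\gamma\|_a\le2.02\eb$ for unit $\gamma$. Lemma \ref{l:mask}(i) and Cauchy--Schwarz then give \eqref{e:gram}. They also give \eqref{e:gram} with $V_\ell^*$ in place of $V_\ell$ and $2.1\eb$ on the right. Now write
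\begin{equation}\label{e:split}
-N_a=\sum_\ell u^*_{\ell a}\ip{V_k\circ\alpha}{V_\ell^*\circ\dot\gamma_\ell+\dot V_\ell\circ\gamma_\ell}_a+\sum_{\ell\ne k}\dot u_{\ell a}\ip{V_k\circ\alpha}{V_\ell\circ\gamma_\ell}_a .
\end{equation}
The last inner product has size at most $\chi_1(\xi^2+4.2\eb)$. The one with $V^*_\ell\circ\dot\gamma_\ell$ has size at most $1.4\chi_1e(\xi^2+2.1\eb)$, and the term $\xi^2$ is absent for $\ell=k$ because $\alpha\perp\dot\gamma_k$. The one with $\dot V_\ell\circ\gamma_\ell$ equals
\[
\ip{V_k^*\circ\alpha}{(\dot v_\ell\circ y_\ell^*+v_\ell^*\circ\dot y_\ell)\circ\gamma_\ell}_a
+\ip{V_k^*\circ\alpha}{\dot v_\ell\circ\dot y_\ell\circ\gamma_\ell}_a
+\ip{\dot V_k\circ\alpha}{\dot V_\ell\circ\gamma_\ell}_a .
\]
Up to the deviation in Lemma \ref{l:mask}(iii), the first term has size at most $2\chi_1\xi e$ if $\ell\ne k$. If $\ell=k$ the bound is $\chi_1e^2$, since $\ip{v_k^*}{\dot v_k}=-\|\dot v_k\|^2/2$, and likewise for $y_k$. By Cauchy--Schwarz, the other two terms total at most $\chi_1Q_{\ell a}$, where
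\[
Q_{\ell a}=\big\{1.001\|\dot v_\ell\circ\dot y_\ell\circ\gamma_\ell\|_a+2.02\eb\,\|\dot V_\ell\circ\gamma_\ell\|_a\big\}/\|\gamma_\ell\| .
\]
Lemma \ref{l:mask}(ii) gives $Q_{\ell a}\le5.1\eb^2$. It also gives $(\sum_au^{*2}_{\ell a}Q_{\ell a}^2)^{1/2}\le5.1\eb e$, if we first expand by \eqref{e:V} and use \eqref{e:swap} to move one error vector outside each seminorm. We have reached the entrywise inequality
\begin{equation}\label{e:key}
|N_a|\le\chi_1\sum_\ell|u^*_{\ell a}|(A_\ell e+Q_{\ell a})+\chi_1(\xi^2+4.2\eb)\sum_{\ell\ne k}|\dot u_{\ell a}|+F_a ,
\end{equation}
where $\|F\|=O(r\theta e)$, $A_k=3.94\eb$, and $A_\ell=2\xi+1.4\xi^2+2.94\eb$ for $\ell\ne k$.

Since $\xi\le1/16$, the coefficients satisfy
\[
\chi_1\Big\{\sum_\ell(A_\ell+5.1\eb)+(r-1)(\xi^2+4.2\eb)\Big\}\le\chi_1\{2.15(r-1)\xi+12.3r\eb\}\le0.93\kappa_1 .
\]
Also $r\theta=o(\kappa_1)$. Taking norms in \eqref{e:key} gives the first part of (i).

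For (ii), replace $e$, $Q_{\ell a}$ and $|\dot u_\ell|$ in the two sums of \eqref{e:key} by $\eb$, $5.1\eb^2$ and $h_\ell+g_\ell$. Let $0.94g'$ collect $F$ and the terms in $g_\ell$, and let $0.94h'$ be the rest. The bound on $\|h'\|$ follows from the last display, and that on $\|g'\|$ from \eqref{e:num}.

Finally, apply Cauchy--Schwarz directly to the term $\dot V_\ell\circ\gamma_\ell$ in \eqref{e:split}. Each inner product in the first sum then has size at most $2.2\chi_1\eb$. Hence $|N_a|\le\chi_1\nu\{6.4r\eb+(r-1)\xi^2\}\le0.1\nu$.
\end{proof}

\begin{lemma}\label{l:tf}
Let $u^*$ be a true factor in mode $j$ with support $S$. Suppose $4\|\psi\|_\infty<\Delta^*$ or $\tau_{f_j}=d_j$, and let $z=\mathtt{Truncatefuse}(u^*+\psi)$. Then
\[
|z-u^*|\le|P\psi|1_T+\pi .
\]
Here $P$ averages over the intervals of a partition on which $u^*$ is constant, $|T|\le2\tau$, and the nonzero entries of $\pi$ are values of $|P\psi|$ at distinct coordinates of $T\setminus S$. In particular, $\|z-u^*\|\le2\|\psi\|_\flat$ and $\|z-u^*\|_\infty\le2\|\psi\|_\infty$. If $\tau_{s_j}\ge\min\{2s_j,d_j\}$, then $\pi\le\|\psi\|_\flat|S|^{-1/2}1_S$.
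\end{lemma}

\begin{proof}
If $4\|\psi\|_\infty<\Delta^*$, the consecutive differences of $u^*+\psi$ exceed $2\|\psi\|_\infty$ in size exactly at the jumps of $u^*$. So in either case every jump is cut, and fusion returns $u^*+P\psi$. As an average of permutation matrices, $P$ increases neither $\|\cdot\|_\flat$ nor $\|\cdot\|_\infty$.

Let $K$ be the set kept by truncation, and put $T=K\cup S$. Since $|K|\ge|S|$, we can match the coordinates $a\in S\setminus K$ to distinct $a'\in K\setminus S$, using those where $|P\psi|$ is smallest. Because $a'$ was kept and $a$ was not, $|u_a^*|\le|P\psi|_a+|P\psi|_{a'}$. Set $\pi_a=|P\psi|_{a'}$ on $S\setminus K$, and $\pi=0$ elsewhere.

If $\tau_{s_j}=d_j$, then $\pi=0$. If $\tau_{s_j}\ge2s_j$, at least $|S|$ coordinates of $K\setminus S$ are unmatched, and $|P\psi|\ge\|\pi\|_\infty$ on each. Thus $|S|^{1/2}\|\pi\|_\infty\le\|\psi\|_\flat$.
\end{proof}

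\subsection{Proof of Theorems \ref{t:1} and \ref{t:2}}\label{s:proof}

Let $C=O(1)$ be a large constant determined by Lemma \ref{l:noise}. Take $C_1\ge7C$ and
\[
e_t=\kappa_0^t\epsilon+C\eta/(1-\kappa_0).
\]
Then $e_{t+1}=\kappa_0e_t+C\eta\le e_t\le\epsilon+4C\eta\le\eb$. We show by induction over the updates that each update in iteration $t+1$ has error at most $e_{t+1}$, and that the errors in the first three modes are always tame. By the induction hypothesis, Lemmas \ref{l:noise} and \ref{l:main} apply with $e=e_t$.

\paragraph{Steps 1 and 2.} Multiplying $\gamma_k$ by a positive number does not change the output of these steps. So we may replace $\gamma_k$ by the projection of $\gamma_k^*$ onto its span. Then \eqref{e:gam} still holds, $\|\gamma_k\|\ge0.999$, and $\alpha=\gamma_k/\|\gamma_k\|$ is orthogonal to $\dot\gamma_k$. Write the minimizer in Step 1 as $u_k^*+\psi$. The normal equations for \eqref{e:loss} are
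\[
\|\gamma_k\|\,\|V_k\circ\alpha\|_a^2\;\psi_a=N_a+W_a .
\]
By \eqref{e:gram}, the coefficient of $\psi_a$ is at least $0.94$. Therefore
\begin{equation}\label{e:psi}
\|\psi\|_\flat\le1.001\kappa_1e+C\eta/3,\qquad\|\psi\|_\infty\le0.11\nu .
\end{equation}
Hence $4\|\psi\|_\infty\le\min\{2\epsilon+7C\eta,\nu/2\}<\Delta^*$, and Lemma \ref{l:tf} applies. Its output $z$ satisfies $|1-\|z\||\le2\|\psi\|_\flat\le e_{t+1}\le1/75$. By \eqref{e:polar}, the new factor $z/\|z\|$ has error at most $2.02\|\psi\|_\flat\le e_{t+1}$. Moreover,
\begin{equation}\label{e:norm}
\big|z/\|z\|-u_k^*\big|\le\big\{|z-u_k^*|+2\|\psi\|_\flat|u_k^*|\big\}/\|z\| ,
\end{equation}
so the entries of the new error are at most $(0.22+1/75)(75/74)\nu\le\nu$.

\paragraph{Steps 3--5.} Let $\tilde\gamma$ be the minimizer, and write $\tilde\gamma-\gamma_k^*=\|\tilde\gamma-\gamma_k^*\|\alpha$ with $\|\alpha\|=1$. Form $N$ with $\gamma_k$ replaced by $\gamma_k^*$, so that $\dot\gamma_k=0$. The normal equation in the direction $\alpha$ is
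\[
\|\tilde\gamma-\gamma_k^*\|\sum_au_{ka}^2\|V_k\circ\alpha\|_a^2=\ip{u_k}{N+W}-\sum_au_{ka}\dot u_{ka}\ip{V_k\circ\alpha}{V_k\circ\gamma_k^*}_a .
\]
By \eqref{e:gram}, the sum on the left is at least $0.94$. Since $\ip{u_k}{\dot u_k}=\|\dot u_k\|^2/2$, the sum on the right has size at most $\chi(e^2/2+4.2\eb e)\le4.7\chi\eb e$. As $u_k$ is $\tau$-sparse, we obtain
\[
\|\tilde\gamma-\gamma_k^*\|\le1.4\kappa_1e+C\eta/3 .
\]
In the original coordinates, $\|\widehat w_k\widehat\beta_{k,4}/w_k^*-\beta^*_{k,4}\|\le\|\tilde\gamma-\gamma_k^*\|$. By \eqref{e:polar}, both errors after Step 5 are at most $1.01\|\tilde\gamma-\gamma_k^*\|\le e_{t+1}$.

\paragraph{Tameness in case (a).} Here $\epsilon\le\rho$, so $e_t\le2\rho$ for all $t$ by \eqref{e:ord}. Take $\cH=\{0\}$. Every initial or updated error is tame, with $g$ equal to its absolute value. This completes the proof in case (a).

\paragraph{Tameness in case (b).} Condition on the start. Since $d^{-1/2}\le\nu=O(\rho)$, there is $t_0=O(\log d)$ with $e_t\le2\rho$ for $t\ge t_0$. Errors produced from iteration $t_0$ on are tame as in case (a). An initial error is tame with $h$ equal to its absolute value and $g=0$. For the errors in between, we construct bounds $h+g$ with $h$ nonrandom and
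\[
\|h\|\le0.99\eb,\qquad\|g\|\le\rho_0:=\min\{\rho,0.01\eb\}.
\]

Assumption \ref{a:start}(b) and \eqref{e:num} give $\kappa_1\le0.18$, so $\|\psi\|_\flat\le0.181\eb$ by \eqref{e:psi}. By Lemma \ref{l:main}(ii), $|\psi|\le h'+g''$ with $g''=g'+|W|/0.94$. Since $e=O(r^{-2})$, \eqref{e:ord} gives
\[
\|g''\|_\flat\le0.07\rho_0+O(\theta/r)+o(\nu)\le0.1\rho_0 .
\]
The operator $P$ is random, but $Ph'\le Mh'$ always holds. For $r>1$, Lemma \ref{l:tf} and \eqref{e:norm} therefore bound the new error by $h+g$, where
\[
h=1.005\big\{Mh'+0.181\eb\,|S|^{-1/2}1_S+0.362\eb\,|u_k^*|\big\},\qquad g=1.005\,(Pg'')1_T .
\]
For $r=1$, the last claim of Lemma \ref{l:tf} may not apply. However, $h'$ is then a multiple of $|u_k^*|$, so $Ph'$ vanishes outside $S$ and $\|\pi\|\le\|g''\|_\flat$. In this case we add $1.005\pi$ to $g$. In both cases $\|g\|\le\rho_0$, and (M) gives
\[
\|h\|\le1.005\{0.18(1+\sqrt2)+0.543\}\eb\le0.99\eb .
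\]
These formulas compute each $h$ from earlier ones without using the data. So we may take $\cH$ to consist of zero and the $O(r\log d)$ vectors $h$ obtained up to iteration $t_0$, including the initial ones.

The induction is complete. It gives $\Err_t\le e_t$ for all $t$, which proves both theorems.\hfill$\square$

\end{document}
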